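# Dimension of the Cantor Part in Total Variation Colorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation (TV) colorization reconstructs the chromaticity of a planar image as a map of bounded variation into the unit sphere. We ask whether a minimizer can change color along a devil's staircase, and how thin such a staircase can be. We first prove that, for any datum and any inpainting domain in the square, the Cantor part of a minimizer vanishes on sets of Hausdorff dimension less than $3/2$. The bound rises to $(3+\beta)/2$ in open regions where the color is given and $\beta$-Hölder, and to $2$ in the interior of the inpainting domain. Secondly, we show that Cantor parts do occur. For $0\le\beta<1$, with color given everywhere and a large fitting weight, we construct a $\beta$-Hölder datum (bounded, if $\beta=0$) whose unique minimizer has a nonzero Cantor part on a set of dimension $(7+\beta)/4$. The exact critical dimension remains open.

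## 1 Introduction

This paper concerns the fine structure of the color transitions produced by TV colorization. In [11], Kang and March split an image into brightness and chromaticity. They recover the chromaticity by minimizing the vectorial total variation plus a fitting term among maps into the sphere $S^2$, and obtain minimizers as limits of penalized problems. The derivative of a minimizer has an absolutely continuous part, which describes blending, and a jump part, which describes edges. It may also have a Cantor part, which describes a continuous change of color on a set of zero area.

In scalar TV denoising, Cantor parts of every dimension between one and two occur (see Section 2). The constraint changes this, because the model charges a continuous transition by its arc and a jump by its chord. Replacing a great circle arc of length $h$ by a jump saves $h-2\sin(h/2)\approx h^3/24$. It is natural to ask whether this small saving removes the Cantor part.

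For convex models, Caselles, Chambolle and Novaga [6] show that denoising creates no new jumps, and Chambolle and Łasica [7] extend this to vector valued images. In [9], the authors study circle valued maps with a relaxed energy, in which jumps are charged by arcs. Concave jump costs appear in fracture mechanics, where trading a gradient for jumps is a standard comparison argument [5]. The closest regularity result known to us is by Giga, Kubo, Kuroda, Okamoto and Sakakibara [10]. For scalar functions on an interval, continuous data, and a saving of order at least $h^2$, they prove that minimizers are piecewise constant. They leave the vectorial and the multidimensional cases open, and their hypothesis excludes the chord.

We show that the constraint does not remove the Cantor part, but opens a gap in its dimension. Apart from edges, the derivative of a minimizer charges no set of dimension below $3/2$ (Proposition 1), while it can charge a set of dimension $7/4$ (Proposition 2). For $\beta$-Hölder data given everywhere, the supremum of the possible codimensions lies between $(1-\beta)/4$ and $(1-\beta)/2$.

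The difficulty in the lower bound is that the saving is only cubic. Collapsing a band of color onto a curve is profitable when the map is one dimensional in the band up to an error $o(h)$. We must find such a band without any information on the edges nearby. For this we combine difference quotients of the dual variable, as in plasticity [8], with a weight built from the variation of the minimizer at all larger scales. The examples are verified by a calibration in the spirit of [2].

Section 2 recalls the model and proves the lower bound. Section 3 constructs the minimizers with a Cantor part.

## 2 Lower bound for the dimension

Let $\Omega=]0,1[\times]0,1[$, let $D\subset\Omega$ be the measurable inpainting domain, and let $D^c=\Omega\setminus D$. Given $C_o\in L^\infty(D^c;S^2)$ and $\lambda>0$, the model of [11] is

$$E(C)=\int_\Omega|DC|+\lambda\int_{D^c}|C-C_o|^2dx,\qquad(\mathcal P)\quad\min\{E(C):C\in BV(\Omega;S^2)\}.\tag{1}$$

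Matrices carry the Euclidean (Frobenius) norm. We write $D^{\rm Ca}C$ for the Cantor part of $DC$, and refer to [4] for the product rule, the coarea formula and slicing in $BV$.

We set $f=2\lambda C_o$ in $D^c$ and $f=0$ in $D$. By convention $C^{0,0}=L^\infty$.

**Proposition 1** *Let $C$ solve $(\mathcal P)$. Let $O\subset\Omega$ be open and let $f\in C^{0,\beta}(O)$, with $0\le\beta\le1$. If $0<\gamma<(1+\beta)/2$, then*

$$\int_0^1\left(\frac{|DC|(B_r(x)\cap\Omega)}{r^{1+\gamma}}\right)^2\frac{dr}r<\infty\qquad\text{for }|D^{\rm Ca}C|\text{-a.e. }x\in O.\tag{2}$$

*Consequently, $|D^{\rm Ca}C|$ vanishes on all Borel subsets of $O$ of Hausdorff dimension less than $(3+\beta)/2$.*

The choice $O=\Omega$, $\beta=0$ is always allowed, and so is $\beta=1$ in the interior of $D$.

There is no such bound for the scalar functional $\int|Dv|+\lambda\int(v-v_o)^2$. Let $F$ be any nondecreasing function which is constant near $0$ and $1$. Let $0\le\omega\le1$ be a smooth cutoff in $]0,1[$, equal to one on the support of $DF$. The dual field $\omega(x_1)e_1$ shows that $F(x_1)$ is the minimizer for $v_o=F-\omega'/(2\lambda)$.

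### 2.1 Variations of a minimizer

We extend $C$ and $f$ by even reflections to the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$, and call the extended map $u$. Comparison on each of the four squares shows that $u$ minimizes

$$\mathcal F(v)=|Dv|(\mathbb T)-\int f\cdot v\,dx\qquad\text{in }BV(\mathbb T;S^2).$$

Space integrals are over $\mathbb T$, except that convolution variables range over $\mathbb R^2$. The constants in $\lesssim$ and $\approx$ depend only on $u,f,\lambda,O,\beta,\gamma$. We set $p^\perp=(-p_2,p_1)$, and cross products act on matrices column by column.

We write $Du=\sigma\mu$ with $\mu=|Du|$. A bar denotes the precise representative, which at jumps is the mean of the two traces. From $D|u|^2=0$ we get $\bar u^T\sigma=0$ $\mu$-a.e.

For a kernel $\psi$, let $\psi_r=r^{-2}\psi(\cdot/r)$. We use the probability kernels

$$\rho(t)=c\,(1+|t|^2)^{-20},\qquad\kappa(t)=c'\,|t|^{-3/2}1_{\{|t|<1\}},$$

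and we set

$$\mu_r=\rho_r*\mu,\qquad h_r=r\mu_r,\qquad\langle\phi\rangle_r=\rho_r*(\phi\mu)/\mu_r .$$

We may assume $\mu\ne0$. Then $\mu_r>0$ and $|\nabla\log\mu_r|\lesssim1/r$. The quantity $h_r$ measures the change of color at scale $r$.

Let $X$ be a smooth vector field, $\Phi_t={\rm id}+tX$, and $u_t=u\circ\Phi_t^{-1}$. As long as the $\Phi_t$ are diffeomorphisms, changing variables gives

$$|Du_t|(\mathbb T)=\int|\sigma\,{\rm adj}\nabla\Phi_t|\,d\mu,\qquad\|u_t-u_{t'}\|_{L^1}\le\int_{t'}^t\!\int|({\rm adj}\nabla\Phi_s)X|\,d\mu\,ds.\tag{3}$$

Hence $|\int({\rm div}X-\sigma:\sigma\nabla X)\,d\mu|\le2\lambda\int|X|\,d\mu$.

As in [3], take $X=\phi(|x-x_0|/r)(x-x_0)$ with a nonincreasing cutoff $\phi$. Then $m(r)=\int\phi(|x-x_0|/r)\,d\mu$ satisfies $m-rm'\le2\lambda rm$. It follows that $e^{2\lambda r}\mu(B_r(x_0))/r$ is nondecreasing for $r\le1$, and

$$\mu(B_s(x))\lesssim s\,h_r(y)\lesssim s\qquad\text{for }s\le r\le1,\ |x-y|\le4r.\tag{4}$$

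In particular, $1-|\bar u|^2=|u^+-u^-|^2/4\lesssim h_r^2$ at $\mu$-a.e. jump point. Off the jump set, $|\bar u|=1$ $\mu$-a.e.

**Lemma 1** *There is a Borel field $j:\mathbb T\to\mathbb R^{3\times2}$, with $|j|\le1$ and $j=\bar u\times\sigma$ $\mu$-a.e., such that*

$$\int j:dDa=\int(u\times f)\cdot a\,dx\tag{5}$$

*for all bounded $a\in BV(\mathbb T;\mathbb R^3)$ with $Da\ll\nu:=\mu+\mathcal L^2$.*

**Proof.** Let $Y$ be a bounded $BV$ map with $Y\cdot u=0$ and $DY=G\nu$. We have $(u+tY)/|u+tY|=u+tY+O(t^2)$ in $BV$. With $N=\{d\mu/d\nu=0\}$, minimality gives

$$\int f\cdot Y\,dx\le\int_{\mathbb T\setminus N}\sigma:G\,d\nu+\int_N|G|\,d\nu .$$

The Hahn–Banach theorem in $L^1(\nu)$ yields a field $z$ with $|z|\le1$, $z=\sigma$ $\mu$-a.e., and $\int z:dDY=\int f\cdot Y\,dx$ for all such $Y$. Take $Y=a\times u$. Since $\sigma:(\bar a\times\sigma)=0$, we obtain (5) with $j=\bar u\times z$. $\square$

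We fix a Borel representative of $u$ with values in $S^2$. The *excess* is $\mathcal E=\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1(x,y)=1-j(x):j(y),\qquad\mathcal E_2(x,y)=|(u(y)-\bar u(x))\times\sigma(x)|^2+1-|\bar u(x)|^2 .$$

Note that $|j(x)-j(y)|^2\le2\mathcal E_1$. We set $\tau_r(y)^2=\langle\mathcal E(\cdot,y)\rangle_r(y)$.

**Lemma 2** *Let $\psi$ be one of the kernels $t_1\rho$, $t_2\rho$, or $\rho(\cdot+a)$ with $|a|\le1$. For any $y$, the vector $p=r\nabla^\perp(\psi_r*\mu)(y)/\mu_r(y)$ satisfies*

$$|\sigma(x)p|^2\lesssim\mathcal E(x,y)+\tau_r(y)^2\qquad\text{for }\mu\text{-a.e. }x.$$

*In particular, $\langle|\sigma p|^2\rangle_r(y)\lesssim\tau_r(y)^2$.*

**Proof.** The field $k(x)=(\nabla^\perp\psi/\rho)((y-x)/r)$ is bounded, and $p=\langle k\rangle_r(y)$. Since $Du$ is curl free, $\langle\sigma k\rangle_r(y)=0$. Therefore

$$|j(y)p|=|\langle(j(y)-u(y)\times\sigma)k\rangle_r(y)|\lesssim\tau_r(y).$$

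The claim follows from $|\sigma p|^2=|j(x)p|^2+(1-|\bar u|^2)|\sigma p|^2$. $\square$

### 2.2 A weighted estimate for the excess

For a smooth weight $w>0$ and $k\in\{\kappa,\rho\}$, we define

$$N^k_r(w)=\iint k_r(x-y)\,|\sigma(x)\nabla^\perp\log w(y)|^2\,w(y)\,dy\,d\mu(x).$$

**Lemma 3** *Let $e_0\in S^2$. Let $b$ be a Borel function with $|\sigma-e_0\otimes e_1|\le b\le2$, and $b=2$ on the jump set. There is a constant $c_0>0$ such that, if $r,\varepsilon\in]0,1]$ and $r|\nabla w|\le c_0w$, then*

$$\iint\kappa_r(x-y)\,\mathcal E\,w(x)\,dy\,d\mu(x)\lesssim r^2N_r^\kappa(w)+\int\Big[\Big(\varepsilon+\frac b\varepsilon\Big)h_r^2+\frac{r^2}\varepsilon+r\operatorname*{osc}_{B_r(x)}f\Big]w\,d\mu .$$

**Proof.** *Step 1: Estimate of $\mathcal E_2$.* We use the following theorem of Meyers and Ziemer [12]. If a positive measure satisfies $\nu(B_s)\le hs$ for all discs, then $\int\bar G\,d\nu\lesssim h|DG|(\mathbb R^2)$ for all $0\le G\in BV(\mathbb R^2)$. By extension and the Poincaré inequality, the same estimate holds in a disc if $G$ vanishes on half of it.

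By (4), the theorem applies to the restriction $\nu$ of $\mu+(\kappa_r*\mu)dx$ to $B=B_{2r}(x_0)$, with $h\approx h_r(x_0)$. Let $\varphi$ be a bounded scalar $BV$ function with $|D\varphi|\le b_\varphi\mu$, and let $m$ be its median in $B$. For $p\in\{1,2,4\}$ and $G=((\varphi-m)_\pm)^p$, the chain rule gives

$$\int\bar G\,d\nu\lesssim h\int_B\bar G^{1-1/p}b_\varphi\,d\mu .$$

By Hölder's inequality, $\int|\bar\varphi-m|^pd\nu\lesssim h^p\int_Bb_\varphi^p\,d\mu$. Summing over a cover of bounded overlap, we obtain

$$\iint\kappa_r(x-y)|\varphi(y)-\bar\varphi(x)|^p\,\omega(x)\,dy\,d\mu(x)\lesssim\int h_r^p\,b_\varphi^p\,\omega\,d\mu\tag{6}$$

for every weight with $r|\nabla\log\omega|\lesssim1$.

We may take $b_\varphi=1$ for the components of $u$, and $b_\varphi=b$ for those of $u\times e_0$. Moreover,

$$\mathcal E_2\lesssim|(u(y)-\bar u(x))\times e_0|^2+\varepsilon h_r^{-2}|u(y)-\bar u(x)|^4+h_r^2b/\varepsilon .$$

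Using (6) with $\omega=w$ and $\omega=w/h_r^2$, we bound the contribution of $\mathcal E_2$ by a constant times $\int(\varepsilon+b/\varepsilon)h_r^2w\,d\mu$.

*Step 2: Estimate of $\mathcal E_1$.* We write $y'=y+t$ and $y''=y+t/2$. The function

$$v(y)=\int\kappa_r(t)\,w(y'')\,u(y')\,dt$$

is continuous and belongs to $W^{1,1}$, so that $a=u\times v$ is admissible in (5). We collect the two terms containing $Du$, and symmetrize the others under $(y,t)\mapsto(y',-t)$. This gives

$$\iint\kappa_r(x-y)\,w\Big(\frac{x+y}2\Big)(j(x)-j(y)):(u(y)\times\sigma(x))\,dy\,d\mu(x)=\frac12\iint\kappa_r(t)\,\Theta\cdot(u(y)\times u(y'))\,dy\,dt,\tag{7}$$

where

$$\Theta=(j(y)-j(y'))\,p-\big((u\times f)(y)-(u\times f)(y')\big)w(y''),\qquad p=\nabla w(y'').$$

On the left side we use $u(y)\times\sigma=j(x)+(u(y)-\bar u)\times\sigma$, which yields

$$(j(x)-j(y)):(u(y)\times\sigma(x))\ge\tfrac12\mathcal E_1-\mathcal E_2 .$$

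On the right side we express $u(y')-u(y)$ through $Du$. That side becomes

$$\frac12\int\kappa_r(t)\int_0^1\!\int\Theta\cdot(u(y)\times\sigma(x)t)\,d\mu(x)\,ds\,dt,\qquad y=x-st .$$

We now use the two identities

$$\sigma t\otimes p=(t\cdot p)\,\sigma-\sigma p^\perp\otimes t^\perp,\qquad(j(y)-j(y')):j(x)=\mathcal E_1(x,y')-\mathcal E_1(x,y).$$

With $\mathcal E^*=\mathcal E(x,y)+\mathcal E(x,y')$, they show that the first part of $\Theta$ contributes at most a constant times

$$r|p|\,\mathcal E^*+r|\sigma p^\perp|\sqrt{\mathcal E^*}\ \lesssim\ c_0\,w(x)\,\mathcal E^*+\frac{r^2|\sigma p^\perp|^2}{c_0\,w(y'')} .$$

The second part contributes at most a constant times

$$r\,w(x)\Big(\operatorname*{osc}_{B_r(x)}f+|u(y)-\bar u(x)|+|u(y')-\bar u(x)|\Big).$$

Since $\int_0^1\kappa_s\,ds\le2\kappa$, each of $y-x$, $y'-x$, $y''-x$ has density at most $3\kappa_r$ under $\kappa_r(t)\,dt\,ds$. For small $c_0$, the terms with $\mathcal E_1$ are therefore absorbed in the left side of (7). We conclude by Step 1, by (6) with exponent one, and by $rh_r\le\varepsilon h_r^2+r^2/\varepsilon$. $\square$

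### 2.3 Collapsing a band onto an edge

The next lemma uses the difference between arc and chord. Let $I$ be an interval of length $L$, let $I_0$ be its closed middle third, and let $g\in C^\infty(I)$. We set

$$\Sigma=\{x_2\in I,\ |x_1-g(x_2)|<9r\},\qquad\Sigma_0=\{x_2\in I_0,\ |x_1-g(x_2)|\le2r\}.$$

**Lemma 4** *If $\Sigma\subset O$ and $0<s\le1$, then*

$$s^2|D_1^{\rm Ca}u|(\Sigma_0)-s^3L\lesssim\int_\Sigma\Big(|\sigma\,(g'(x_2),1)^T|^2+\frac{r^2}{L^2}+r^{1+\beta}\Big)d\mu .\tag{8}$$

**Proof.** *Step 1: Cost of the deformation.* Choose $\zeta\in C_c^\infty(]-9r,9r[)$ with $|\zeta'|\le1$ and $\zeta(t)=-t$ on $[-3r,3r]$. Choose a cutoff $\eta$ in $I$, equal to one near $I_0$, with $|\eta'|\lesssim1/L$. We apply (3) to $X=\xi e_1$, where $\xi=\eta(x_2)\zeta(x_1-g(x_2))$. For $|t|<1$ the map $\Phi_t$ is a diffeomorphism, and ${\rm adj}\nabla\Phi_t={\rm Id}+t\nabla^\perp\xi\otimes e_2$. Thus

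$$|\sigma\,{\rm adj}\nabla\Phi_t|\le1+t\,\sigma e_2\cdot\sigma\nabla^\perp\xi+\tfrac12t^2|\sigma\nabla^\perp\xi|^2 .$$

In $\Sigma$ we have $f=f_0(x_2)+O(r^\beta)$ for a bounded function $f_0$, and $\int_\Sigma f_0\cdot u_t=\int_\Sigma f_0\cdot u\,(1+t\partial_1\xi)$ is affine in $t$. Hence, for some number $\alpha$,

$$\mathcal F(u_t)-\mathcal F(u)\le\alpha t+Qt^2+R|t|,\qquad Q=\frac12\int|\sigma\nabla^\perp\xi|^2d\mu,\quad R\lesssim r^{1+\beta}\mu(\Sigma).$$

Minimality forces $|\alpha|\le R$. The sum $Q+2R$ is bounded by a constant times the right side of (8).

*Step 2: The limit $t\to1$.* By (3), $u_t$ converges in $L^1$ to a map $v$ with values in $S^2$. For $r'\in]2r,3r[$, let $\Sigma'=\{x_2\in I_0,\ |x_1-g|\le r'\}$. Let $\tilde u=u(g(x_2)-r',x_2)$ in $\Sigma'$, and $\tilde u=u$ elsewhere. For a.e. $r'$ we have $\tilde u\in BV$, and almost all horizontal slices of $u$ are continuous at $g\pm r'$. We fix such an $r'$.

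The area of $\Phi_t(\Sigma')$ tends to zero, so $\tilde u\circ\Phi_t^{-1}\to v$ as well. By lower semicontinuity, $|Dv|(\mathbb T)\le\int|D\tilde u\,{\rm adj}\nabla\Phi_1|$. On $\Sigma'$ we have $|A\,{\rm adj}\nabla\Phi_1|=\sqrt{1+g'^2}\,|Ae_1|$ for every matrix $A$. Slicing gives

$$0\le\mathcal F(v)-\mathcal F(u)\le Q+2R-\int_{I_0}\Delta(x_2)\,dx_2 .\tag{9}$$

Here $\Delta$ is the variation of the slice of $u$ in $\Sigma'$ minus the distance between its end values.

*Step 3: The saving on a slice.* Let $d$ be the Cantor variation of the slice. Let $A_0,A_2$ be its end values, and let $A_1$ be its right limit at a point which halves the Cantor variation. Write $A_i-A_{i-1}=l_in_i$ with $l_i\ge0$ and $|n_i|=1$. Either $\Delta\ge d/4$, or $l_1,l_2>d/4$.

In the second case $(n_1-n_2)\cdot A_1=(l_1+l_2)/2$, because the three points lie on $S^2$. Therefore

$$\Delta\ge l_1+l_2-|A_2-A_0|\ge\frac{l_1l_2|n_1-n_2|^2}{2(l_1+l_2)}\ge\frac{l_1l_2(l_1+l_2)}8\ge\frac{d^3}{256}.$$

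In both cases $256\,\Delta\ge s^2d-s^3$. Inserting this in (9) proves (8). $\square$

### 2.4 Proof of Proposition 1

Property (2) implies $\mu(B_r(x))=o(r^{1+\gamma})$. The statement on dimension then follows from the density theorem [4, Theorem 2.56]. We prove (2) by contradiction.

*Step 1: Choice of the weight.* Let $a_r=r^{-2\gamma}h_r^2$. If (2) fails, there is a compact set $K_0\subset O$ without jump points such that $\mu(K_0)>0$, $Du=D^{\rm Ca}u$ on $K_0$, and $\int_0^1a_r\,dr/r=\infty$ on $K_0$.

By Alberti's theorem [1], $\sigma$ has rank one $|D^{\rm Ca}u|$-a.e. Fix a small $\delta>0$. After a rotation of the coordinates, we find $e_0\in S^2$ and a compact $K\subset K_0$ with $\mu(K)>0$ and $|\sigma-e_0\otimes e_1|\le\delta^8$ on $K$. Let $b=|\sigma-e_0\otimes e_1|$ on $K$, and $b=2$ elsewhere. Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, $|\nabla\chi|\le1$, and

$$m:=\int_K\chi\,d\mu>0,\qquad\int_{\mathbb T\setminus K}\chi\,d\mu\le\delta^8m .$$

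For $M\ge1$ we define

$$V_r=M+\int_{\min(r,1)}^1a_s\frac{ds}s,\qquad w_r=\frac{M(\chi+r)}{V_r^2}.$$

Below, $o(1)$ and $O(1/M)$ refer to $M\to\infty$ with the other parameters fixed. The constants in $\lesssim$ do not depend on $\delta,\chi,M$.

The weight $w_r$ increases with $r$, and $|\nabla\log w_r|\lesssim1/r$. We have $Ma_r/V_r^2=r\partial_r(M/V_r)$ for $r<1$, and $V_{0}=\infty$ on $K$. Hence, for bounded $\phi\ge0$,

$$\int_K\phi\chi\,d\mu\le\int_0^1\!\int\phi\,a_rw_r\,d\mu\,\frac{dr}r\le\int\phi\chi\,d\mu+o(1).\tag{10}$$

Indeed, the summand $r$ in $\chi+r$ contributes at most a constant times $r_1+O(1/M)$, for every $r_1>0$.

Let $r\le1\le\ell$ and $|x-y|\le\ell r$. Then $h_r(y)\lesssim\ell h_{\ell r}(x)$. Since $a_s\lesssim s^2$ for $s\ge1$, we obtain successively

$$a_r(y)\lesssim\ell^4a_{\ell r}(x),\qquad V_r(y)\lesssim\ell^6V_{\ell r}(x),\qquad w_{\ell r}(y)\lesssim\ell^{13}w_r(x).\tag{11}$$

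The first inequality also gives $a_r\lesssim V_r$. Splitting $\rho$ into dyadic annuli, we get, for both $\alpha_r=r^{-2\gamma}$ and $\alpha_r=a_r$,

$$\rho_r(x-y)\,(\alpha_rw_r)(y)\lesssim\sum_{\ell=1,2,4,\dots}\ell^{-20}\kappa_{\ell r}(x-y)\,(\alpha_{\ell r}w_{\ell r})(x).\tag{12}$$

When $\ell r>1$ we have $\alpha_{\ell r}w_{\ell r}\lesssim(\ell r)^3/M$. These terms have total integral $O(1/M)$ with respect to $dy\,d\mu(x)\,dr/r$.

*Step 2: The excess is small.* For $r_0>0$, let

$$T(r)=r^{-2\gamma}\int w_r\mu_r\tau_r^2\,dy,\qquad S=\int_{r_0}^1T(r)\frac{dr}r<\infty .$$

We first claim that, for $0<\theta\le1$ and $k\in\{\kappa,\rho\}$,

$$\int_{r_0}^1r^{2-2\gamma}N_r^k(w_{r/\theta})\frac{dr}r\lesssim\theta^{2-2\gamma}S+o(1),\tag{13}$$

with a constant independent of $\theta$.

Let $R=r/\theta$. We differentiate $V_R$, apply the Cauchy–Schwarz inequality with the measure $a_s\,ds/(sV_R)$, and use $a_s\lesssim V_R$ and $w_R\le w_s$. This gives

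$$w_R\,|\sigma(x)\nabla^\perp\log w_R|^2\lesssim\frac{|\nabla\chi|^2}{M(\chi+R)}+\int_{\min(R,1)}^1w_s\,|\sigma(x)\nabla^\perp\log\mu_s|^2\frac{ds}s$$

at every point $y$. The first term is $O(1/M)$, since $|\nabla\chi|^2\le2\|\nabla^2\chi\|_\infty\chi$. For $y'\in B_s(y)$, Lemma 2 gives

$$s^2|\sigma(x)\nabla^\perp\log\mu_s(y)|^2\lesssim\mathcal E(x,y')+\tau_s(y')^2 .$$

We average over $y'$ and use $\int_{B_s(y')}k_r(x-y)\,dy\lesssim s^2\rho_s(x-y')$, which holds for $r\le s$. The result is

$$N_r^k(w_R)\lesssim O(1/M)+\int_{\min(R,1)}^1s^{2\gamma-2}\,T(s)\frac{ds}s .$$

Since $\gamma<1$, Fubini's theorem yields (13).

Next, we estimate $S$ by (12) and apply Lemma 3 with $\varepsilon=\delta^4$ and $w=w_{r/\theta}$. This weight is admissible for small $\theta$, and $w_r\le w\lesssim\theta^{-13}w_r$. Distinguishing the cases $\chi(x)>0$ and $\chi(x)=0$, we find $w_r\operatorname{osc}_{B_r(x)}f\le r^\beta\,O(1/M)$. Because $2\gamma<1+\beta$, the last two terms in Lemma 3 contribute $o(1)$. By (10) and (13),

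$$S\lesssim\theta^{2-2\gamma}S+\theta^{-13}\delta^4m+o(1),$$

uniformly in $r_0$. We fix $\theta$, independently of $\delta$, so that the first term is absorbed. We then let $r_0\to0$. For all large $M$,

$$S\lesssim\delta^4m.\tag{14}$$

*Step 3: A set of favorable points and scales.* On $\mathbb T\times]0,1[$ consider the measure

$$dP=a_rw_r\mu_r\,dy\,\frac{dr}r=r^{2-2\gamma}\mu_r^3w_r\,dy\,\frac{dr}r .$$

By (10), (11), (12) and (14), for large $M$,

$$\int dP\approx m,\qquad\int\langle b\rangle_r\,dP\lesssim\delta^8m,\qquad\int(\tau_r/h_r)^2dP\lesssim\delta^4m.\tag{15}$$

Let $n_r=-r\partial_r\log\mu_r$. Differentiating the kernel gives

$$n_r(y)=\sum_{i=1}^2\frac{r\,\partial_i((t_i\rho)_r*\mu)(y)}{\mu_r(y)}=2-40\Big\langle\frac{|\cdot-y|^2}{r^2+|\cdot-y|^2}\Big\rangle_r(y).\tag{16}$$

The function $U_r=r^{2-2\gamma}\mu_r^3w_r$ satisfies $r\partial_rU_r\ge(2-2\gamma-3n_r)U_r$ and $U_1=O(1/M)$. Therefore $\int(2-2\gamma-3n_r)\,dP\le o(1)$. Since $n_r\le2$, the set $\{n_r\ge(1-\gamma)/2\}$ has $P$-measure $\gtrsim m$.

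We also have $\int r^{1+\beta}h_r^{-2}dP=O(1/M)$. Thus, for small $\delta$ and large $M$, the set

$$A=\Big\{(y,r):\ n_r\ge\frac{1-\gamma}2,\quad\langle b\rangle_r\le\frac1{10},\quad r^{1+\beta}\le\delta^4h_r^2\Big\}$$

satisfies $P(A)\gtrsim m$.

*Step 4: Selection of a curve.* At scale $r$, we define

$$\varphi=e_0\cdot(\rho_r*u),\qquad q=\nabla\varphi/\mu_r=\langle\sigma^Te_0\rangle_r,\qquad Z=q^\perp/\mu_r .$$

The flow $Y_t$ of the smooth field $Z$ preserves the measure $\mu_r^2\,dy$. For any vector $p$ we have $|Z\cdot p|\le\langle|\sigma p^\perp|\rangle_r/\mu_r$. Lemma 2 also holds, with the same proof, for $\psi={\rm div}(t\rho)$. Hence

$$|Z\cdot\nabla\log\mu_r|+|Z\cdot\nabla n_r|\lesssim\tau_r/h_r .\tag{17}$$

Similarly, (13) with $k=\rho$ and $\theta=1$ gives $\int|Z\cdot\nabla\log w_r|^2dP\lesssim\delta^4m$. We set

$$W=\mu_rw_r,\qquad G=\tau_r/h_r+(\tau_r/h_r)^2+\langle b\rangle_r+|Z\cdot\nabla\log W| .$$

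By (15) and the Cauchy–Schwarz inequality, $\int G\,dP\lesssim\delta^2P(A)$. We now fix $M$. There is a scale $r$ whose section $A_r$ has positive area and satisfies

$$\int GW\mu_r^2\,dy\lesssim\delta^2\int_{A_r}W\mu_r^2\,dy .$$

Along a trajectory, $W(Y_t)\ge W(Y_0)\exp(-\int_0^tG)$. Consequently

$$\int_0^{1/\delta}(GW)(Y_t)\,dt\ge W(Y_0)\Big(1-\exp\Big(-\int_0^{1/\delta}G(Y_t)\,dt\Big)\Big).$$

We integrate over $Y_0\in A_r$ with respect to the invariant measure. This produces a point $Y_0\in A_r$ such that

$$\int_0^{1/\delta}G(Y_t)\,dt\lesssim\delta.\tag{18}$$

*Step 5: Geometry of the curve.* Let $h=h_r(Y_0)$. By (17) and (18), we have $h_r\approx h$ and $n_r\ge(1-\gamma)/4$ along the trajectory. By (16) and Lemma 2, at each of its points there is then a unit vector $p$ with $\langle|\sigma p|^2\rangle_r\lesssim\tau_r^2$.

It follows that $|q\cdot p|\lesssim\tau_r$, so $q^\perp$ is a bounded multiple of $p$ up to an error $O(\tau_r)$. Moreover, $|\nabla^2\varphi|\lesssim\mu_r/r$ and

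$$|\nabla^2\varphi\,p|=|\nabla\rho_r*((e_0\cdot\sigma p)\mu)|\lesssim\mu_r\tau_r/r .$$

Together with (17), these facts give

$$\langle|\sigma q^\perp|^2\rangle_r\lesssim\tau_r^2,\qquad|(Z\cdot\nabla)q|\lesssim\tau_r/h\tag{19}$$

along the trajectory, where $q$ is frozen at the center of the average. Initially $|q-e_1|\le\langle b\rangle_r\le1/10$. Hence $|q-e_1|\le1/5$ throughout.

The trajectory, lifted to the plane, is therefore a smooth graph $x_1=g(x_2)$ with $|g'|\le1$, over an interval $I'$ of length $3L\approx r/(\delta h)$. Since $h\lesssim1$ and $r\le\delta^2h$, we have $r/\delta\lesssim L\lesssim\delta$. From (18) and (19),

$$\langle|\sigma(g',1)^T|^2\rangle_r\lesssim\tau_r^2,\qquad|g''|\lesssim\frac{\tau_r}r,\qquad\int_{I'}\Big(\frac{\tau_r^2}{h^2}+\langle b\rangle_r\Big)dx_2\lesssim\delta^2L.\tag{20}$$

*Step 6: Contradiction.* Let $y$ be a point of the graph. Since $n_r(y)\ge0$, (16) shows that the complement of $B_r(y)$ has weight at most $1/10$ in $\langle\cdot\rangle_r(y)$. Thus

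$$\mu(K\cap B_r(y))\gtrsim rh\qquad\text{whenever }\langle b\rangle_r(y)\le1/10.\tag{21}$$

In particular, $Y_0$ lies within distance $r$ of $K_0$. Let $I$ be the middle third of $I'$. For small $\delta$, the corresponding band $\Sigma$ is contained in $O$.

By (20), condition (21) holds outside a fraction $O(\delta^2)$ of $I'$. Integrating it along the graph gives $\mu(K\cap\Sigma_0)\gtrsim hL$. Since $|\sigma e_1|\ge1/2$ on $K$, we obtain $|D_1^{\rm Ca}u|(\Sigma_0)\gtrsim hL$.

For $x\in\Sigma$ and $|t-x_2|\le r$, we have

$$\rho_r(x-(g(t),t))\gtrsim r^{-2},\qquad|g'(x_2)-g'(t)|^2\lesssim\frac1r\int_{t-r}^{t+r}\tau_r^2 .$$

Averaging over such $t$ and using (20), we find

$$\mu(\Sigma)\lesssim hL,\qquad\int_\Sigma|\sigma(g'(x_2),1)^T|^2d\mu\lesssim h\int_{I'}\tau_r^2\lesssim\delta^2h^3L .$$

Finally, $r^2/L^2+r^{1+\beta}\lesssim\delta^2h^2$. We apply Lemma 4 with $s$ a small fixed multiple of $h$, and obtain $h^3L\lesssim\delta^2h^3L$. This is impossible for small $\delta$. $\square$

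## 3 Minimizers with a Cantor part

We now show that the Cantor part can be present. The level lines of our example form a devil's staircase in the upper part of the image and spread out into a Lipschitz transition in the lower part. There the fitting term holds them apart.

**Proposition 2** *Let $0\le\beta<1$ and $D=\emptyset$. For every sufficiently large $\lambda$ there is $C_o\in C^{0,\beta}(\Omega;S^2)$, with positive components, for which $(\mathcal P)$ has a unique solution $C$. This solution is continuous, and $D^{\rm Ca}C$ is nonzero and concentrated on a set of Hausdorff dimension $(7+\beta)/4$.*

**Proof.** The notation in this proof is independent of Section 2, and constants depend only on $\beta$ and the cutoffs chosen below.

*Step 1: The candidate.* Let $\gamma=(3+\beta)/4$. Let $\mathcal K\subset[1/3,2/3]$ be the symmetric two-branch Cantor set with ratio $2^{-1/\gamma}$, which has dimension $\gamma$. Its Cantor function $F:[0,1]\to[0,1]$ is $\gamma$-Hölder. Each dyadic value in $]0,1[$ with reduced denominator $2^k$ is taken on a gap of length $\approx2^{-k/\gamma}$.

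Choose a smooth $\eta:[0,1]\to[0,1/2]$, constant near $0$ and positive exactly on $[0,3/4[$. We define $X(x)$ and $\theta(x)$ by

$$x_1=(1-\eta(x_2))X+\eta(x_2)F(X),\qquad\theta=F(X).\tag{22}$$

The function $X$ is Lipschitz, so $\theta$ is $\gamma$-Hölder. By (22), $\theta$ is Lipschitz on $\{x_2\le c\}$ for every $c<3/4$. On $\{x_2\ge3/4\}$ we have $\theta=F(x_1)$. Thus $D^{\rm Ca}\theta$ is nonzero and concentrated on $\mathcal K\times[3/4,1[$, which has dimension $1+\gamma$.

The level lines of $X$ are smooth graphs over the $x_2$ axis, with slope $v=\eta'(x_2)(\theta-X)$ and unit normal $n=(1,-v)/\sqrt{1+v^2}$. The field $n$ is continuous, and it is locally Lipschitz off the line $x_2=3/4$. Hence, in the sense of distributions,

$${\rm div}\,n=-\eta''(x_2)(\theta-X)(1+v^2)^{-3/2}\in C^{0,\gamma}.$$

Let $V=\sum_J|J|^{1+\beta}\phi_J$, where $J$ runs over the bounded gaps of $\mathcal K$. Here $0\le\phi_J\le1$ is a fixed smooth bump rescaled to $J$, equal to one on its middle third. Then $0\le V\le1/3$ and $V'\in C^{0,\beta}$, where $V'=0$ on $\mathcal K$. Let $\omega$ be a smooth cutoff in $]0,1[$, equal to one on $[1/3,2/3]$. We set

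$$N=\omega(1-V),\qquad z=N(X)\,n .$$

The field $z$ is continuous, has zero normal component on $\partial\Omega$, and

$${\rm div}\,z=N(X)\,{\rm div}\,n+N'(X)\frac{\sqrt{1+v^2}}{1-\eta}\in C^{0,\beta}.$$

*Step 2: A field for each level.* We claim that there is $\delta\in]0,1/4]$ with the following property. For every $|s|\le\pi/(4\delta)$ there is a field $z_s$, with zero normal trace on $\partial\Omega$, such that

$$|z_s|\le\cos(\delta t),\qquad|{\rm div}(z_s-z)|\lesssim t,\qquad\text{where }t=|\theta-s|.\tag{23}$$

Let first $s\in[0,1]$. For each $k\ge0$ with $s+2^{-k}\le1$, choose a gap $J_k$ of length $\gtrsim2^{-k/\gamma}$ on which $2^{-k-1}<F-s<2^{-k}$. Let $g_k$ increase smoothly from $0$ to $1$ across the middle third of $J_k$, with $|g_k'|\lesssim1/|J_k|$. We set $G=4\sum_k4^{-k}g_k$ on $\{F\ge s\}$, and define $G$ symmetrically on $\{F\le s\}$. Then

$$(F-s)^2\le G\le22(F-s)^2,\qquad|G'|^2\lesssim V.\tag{24}$$

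The second estimate holds because $4^{-k}/|J_k|\lesssim|J_k|^{2\gamma-1}$ and $2(2\gamma-1)=1+\beta$.

We define

$$w=\nabla^\perp\big[x_2(1-x_2)G(X)\big]+23\,t^2\,1_{\{x_2<2/3\}}\,e_1,\qquad z_s=z-\varepsilon\,\omega(X)\,w .$$

The field $z_s$ has zero normal trace. Since $\theta$ is Lipschitz for $x_2<2/3$, and $\nabla^\perp X\cdot\nabla X=0$, we have $|{\rm div}(\omega(X)w)|\lesssim t$.

As $\nabla X$ is parallel to $n$, (24) gives

$$w\cdot n=n_1\big[(2x_2-1)G(X)+23\,t^21_{\{x_2<2/3\}}\big]\approx t^2,\qquad|w\cdot n^\perp|^2\lesssim t^2+V(X).$$

For a small fixed $\varepsilon>0$ and positive constants $c_1,c_2$, it follows that

$$|z_s|^2\le1-V-c_1\varepsilon t^2+c_2\varepsilon^2(t^2+V)\le1-\tfrac12c_1\varepsilon t^2 .$$

This proves (23) if $\delta^2\le c_1\varepsilon/2$.

If $s\notin[0,1]$, let $s'$ be the nearest endpoint and set $z_s=(1-2\delta|s-s'|)_+\,z_{s'}$. Then (23) follows from $t=|\theta-s'|+|s-s'|$, $\cos(\delta|\theta-s'|)\ge1/2$ and $\delta t<\pi/2$.

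For a set $A$ of finite perimeter in $\Omega$, strict approximation of $1_A$ and (23) give

$$\int_\Omega\cos(\delta t)\,d|D1_A|\ge-\int_A{\rm div}\,z_s\,dx.\tag{25}$$

For a.e. $s$, equality holds when $A=A_s:=\{\theta>s\}$. This is clear if $s\notin[0,1]$. If $s\in]0,1[$ is not dyadic, $A_s$ is bounded in $\Omega$ by one level line of $X$, on which $t=0$ and $z=n$ is the inner normal. Moreover, $\int_{A_s}{\rm div}(\omega(X)w)\,dx=0$, because $G(X)$ and $t$ vanish on that line.

*Step 3: The datum and the comparison.* Let

$$\Gamma(\phi)=\cos\phi\,\frac{(1,1,1)}{\sqrt3}+\sin\phi\,\frac{(1,-1,0)}{\sqrt2},\qquad\phi_o=\delta\theta-\arcsin\frac{{\rm div}\,z}{2\lambda},\qquad C_o=\Gamma(\phi_o).$$

For large $\lambda$ we have $|\phi_o|\le1/2$. Thus $C_o$ has positive components, and it belongs to $C^{0,\beta}$. We show that $\Gamma(\delta\theta)$ is the only solution of $(\mathcal P)$.

Take orthonormal coordinates whose first two vectors are $\Gamma(\pm\pi/4)$. The map

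$$(\xi_1,\xi_2,\xi_3)\mapsto\Big(|\xi_1|,\sqrt{\xi_2^2+\xi_3^2},\,0\Big)$$

is 1-Lipschitz and sends $S^2$ onto the arc $\Gamma([-\pi/4,\pi/4])$. Off this arc it strictly increases $\xi\cdot C_o$. It is therefore enough to consider competitors $\Gamma(\phi)$ with $\phi\in BV(\Omega)$ and $|\phi|\le\pi/4$.

At a jump with $\phi^-<\phi^+$, we have

$$\int_{\phi^-}^{\phi^+}\cos(\alpha-\delta\theta)\,d\alpha\le2\sin\frac{\phi^+-\phi^-}2=|\Gamma(\phi^+)-\Gamma(\phi^-)| .$$

We combine this with the coarea formula, (25), and the layer cake formula for the fitting term. For a constant $E_0$ independent of $\phi$, the result is

$$E(\Gamma(\phi))\ge E_0+\delta\int_{|s|\le\pi/(4\delta)}\int_{\{\phi>\delta s\}}H_s\,dx\,ds,\qquad H_s=2\lambda\sin(\delta s-\phi_o)-{\rm div}\,z_s ,\tag{26}$$

with equality for $\phi=\delta\theta$. By (23) and the definition of $\phi_o$,

$$H_s=2\lambda\big[\sin(\delta s-\phi_o)-\sin(\delta\theta-\phi_o)\big]+O(|s-\theta|),$$

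where the last term does not depend on $\lambda$. Both arguments of the sine have modulus at most $\pi/4+1/2<\pi/2$. For large $\lambda$, therefore, $H_s<0$ on $\{\theta>s\}$ and $H_s>0$ on $\{\theta<s\}$.

For a.e. $s$, the inner integral in (26) is thus minimized only by $A_s$, up to null sets. Hence $C=\Gamma(\delta\theta)$ is the unique minimizer. By Step 1, it has the required Cantor part. $\square$

## 4 Conclusion

We studied the Cantor part of minimizers of the TV colorization model. The spherical constraint forces it to have dimension at least $3/2$ for arbitrary data, and full dimension in the interior of the inpainting domain. The constraint does not force minimizers into $SBV$, even for positive Hölder data and a unique solution. When the color is given everywhere, Cantor parts of dimension below two occur for every Hölder exponent less than one, and never for Lipschitz data.

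Two questions remain open. For $\beta<1$, we have located the critical dimension only between $(3+\beta)/2$ and $(7+\beta)/4$. For Lipschitz data, and inside the inpainting domain, we have not decided whether a Cantor part of full dimension can occur.
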